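\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Classification of the Exponential Families\\ with an Exact Perturb-and-MAP Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document} \sloppy
\maketitle

\begin{abstract}
A popular way to sample from a probabilistic model is to add noise to its parameters and return the most likely configuration of the perturbed model. This is exact for Gaussian and categorical distributions, and serves as an approximation elsewhere. We determine all exponential families with natural parameter space $\R^d$ for which it can be made exact, allowing any joint law for the noise and any penalty in the optimization. Up to an affine map, they are the products of categorical, Gaussian and one-dimensional discrete Gaussian families. The noise is then unique up to a shift, and is given by a deconvolution formula. In particular, we identify the graphs on which a perturbed shortest path can simulate Hedge, and we rule out exact samplers of this kind for subsets, spanning trees, matchings and interacting Markov random fields, outside explicit small cases.
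\end{abstract}

\section{Introduction}

For many probabilistic models, the most likely configuration is much easier to find than a random one is to draw. It is therefore tempting to build a sampler out of an optimizer. Consider an exponential family on $\R^d$ with base measure $\mu$:
\begin{align*}
P_\theta(\mathrm{d}x) = \frac{e^{\ip{\theta}{x}}}{Z(\theta)}\,\mu(\mathrm{d}x), \qquad Z(\theta) = \int e^{\ip{\theta}{x}} \mu(\mathrm{d}x).
\end{align*}
Markov random fields, posteriors in linear models with Gaussian noise, and exponential weights over paths or trees all have this form. Given a penalty $r$, and a noise vector $\epsilon$ whose law does not depend on $\theta$, \emph{perturb-and-MAP} returns:
\begin{align}
X_\theta \in \argmax_{x \in \R^d} \; \ip{\theta + \epsilon}{x} - r(x). \label{eq:pmap}
\end{align}
If $r$ is the negative log-density of $\mu$ and $\epsilon = 0$, this is the Maximum A Posteriori (MAP). In online learning, the procedure is called Follow the Perturbed Leader.

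In two classical cases, $X_\theta$ has exactly the law $P_\theta$ for every $\theta$: Gaussian models with Gaussian noise, and categorical models with Gumbel noise. For other models, the usual noises are biased. This leaves open whether a better noise, possibly with dependent coordinates and combined with a modified penalty, would remove the bias.

\paragraph{Which models can be sampled exactly by perturbing their parameters?}
For paths in a graph, this question goes back to an open problem of \citet{kuzmin}. For random fields, it underlies the work that followed \citet{py11}. Theorem~\ref{thm:main} answers it for every base measure with a finite partition function. Besides the two classical cases, there is exactly one other building block, the discrete Gaussian on $\Z$, and the blocks can only be combined by taking products.

\paragraph{How can the noise be recovered from the model?}
We use an idea of \citet{wolinski}, who asked which penalties in variational inference come from a prior. They write the penalty as a convolution with the unknown log-prior and solve for it by dividing Fourier transforms. This gives one candidate for each value of an auxiliary parameter, and the requirement that all candidates agree turns out to be very restrictive. Here, the probability that $X_\theta$ falls in a set $B$ is a convolution with the unknown law of $\epsilon$. Dividing Laplace transforms gives one candidate noise for each $B$. Our classification comes from requiring these candidates to be one and the same probability distribution.

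The contributions are the following:
\begin{enumerate}
\item a formula for the noise of any exact sampler (Theorem~\ref{thm:deconv});
\item the list of all families with an exact sampler, and the uniqueness of this sampler (Theorem~\ref{thm:main});
\item its consequences for posteriors, lattices, combinatorial structures, shortest paths and Markov random fields (Corollaries~\ref{cor:posterior}--\ref{cor:mrf}).
\end{enumerate}

\paragraph{Outline.}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:setup} defines exact samplers and presents the three building blocks. The main results are stated and proved in Section~\ref{sec:main}, then applied in Section~\ref{sec:examples}. Section~\ref{sec:discussion} examines their hypotheses.

\section{Related Work} \label{sec:related}

The categorical case comes from discrete choice theory. \citet{yellott} showed that, with at least three alternatives, the Gumbel law is the only i.i.d.\ noise producing softmax probabilities. For a choice among the vertices of a simplex, the law of the noise is recovered by differentiating the choice probabilities \citep{mcfadden}, which is a precursor of Theorem~\ref{thm:deconv}. In the same setting, \citet{hofbauer} proved that some regularized choice rules come from no noise at all.

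For linear Gaussian models, exact sampling by perturbed optimization appears in \citet{oliver} and \citet{py10}. For nonlinear models, the perturbed optimum is used as a proposal and then corrected \citep{bardsley}.

Closest to the present work, \citet{py11} introduced perturb-and-MAP for discrete random fields. They obtained exactness for independent variables, and for perturbations with one Gumbel variable per configuration, and proposed low-dimensional perturbations as an approximation. Such perturbations give bounds on the partition function and unbiased samplers that solve many MAP problems \citep{hazan}. Later works learn a dependent noise \citep{gane}, tailor the noise to the structure \citep{niepert}, or adopt the law of $X_\theta$ as a model in its own right \citep{berthet,paulus}. It is well known that the standard Gumbel perturbation is generally inexact \citep[see, e.g.,][]{lazaro}. We know of no earlier characterization of the models that admit some exact perturbation.

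In online learning, \citet{kalai} perturb the losses of the edges of a graph and follow a shortest path. \citet{kuzmin} noted that Gumbel noise on experts reproduces the Hedge algorithm, and raised the question of an analogue for paths. Corollary~\ref{cor:paths} answers it for noises with an arbitrary joint law that does not depend on the losses.

Finally, there are characterizations of one-dimensional exponential families that are location families \citep{ferguson}, or whose median is the natural parameter \citep{letac}. One step of our proof uses the zeros of the transform of a tile, a standard tool in the study of tilings \citep{kolountzakis}.

\section{Perturb-and-MAP} \label{sec:setup}

\begin{assumption} \label{assum}
The measure $\mu$ is positive and nonzero, and $Z(\theta) < \infty$ for all $\theta \in \R^d$.
\end{assumption}

This is assumed everywhere except in Proposition~\ref{prop:regular}. Let $S$ be the support of $\mu$, $K$ its closed convex hull, and $U$ the interior of $K$. We call $\mu$ \emph{nondegenerate} if $U \neq \emptyset$. A \emph{penalty} is any function $r : \R^d \to \R \cup \{+\infty\}$ that is finite somewhere.

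\begin{definition}
The pair $(r, \epsilon)$ is an \emph{exact sampler} for $\mu$ if, for every $\theta$, there is a random vector $X_\theta$ with law $P_\theta$, coupled with $\epsilon$, that satisfies \eqref{eq:pmap} almost surely.
\end{definition}

Ties may thus be broken in any way, and no regularity is required of $r$ or $\epsilon$. In the examples below, $r = +\infty$ outside $S$.

\begin{example}[Categorical] \label{ex:cat}
Let $S$ consist of the origin and the canonical basis of $\R^k$. Take $r(x) = -\ln \mu(\{x\})$ and $\epsilon_i = g_i - g_0$, with $g_0, \dots, g_k$ independent standard Gumbel variables. Exactness is the Gumbel-max trick. Note that $\E e^{-\ip{s}{\epsilon}}$ is finite only on the bounded set where all $s_i > -1$ and $\sum_i s_i < 1$.
\end{example}

\begin{example}[Gaussian] \label{ex:gauss}
For $\mu(\mathrm{d}x) = e^{-x^2/2} \dd x$ on $\R$, take $r(x) = x^2/2$ and $\epsilon \sim \mathcal{N}(0,1)$. Then $X_\theta = \theta + \epsilon$.
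\end{example}

\begin{example}[Discrete Gaussian] \label{ex:disc}
For $\mu = \sum_{j \in \Z} e^{-aj^2/2 + bj} \delta_j$ with $a > 0$, take $r(j) = aj^2/2 - bj$. The function $\Phi(\theta) = P_\theta([1, \infty))$ increases continuously from $0$ to $1$. Choose $\epsilon$ so that $a/2 - b - \epsilon$ has distribution function $\Phi$. Then:
\begin{align*}
\PP(X_\theta \geq j) = \PP\big(\theta + \epsilon \geq a(j - \tfrac12) - b\big) = \Phi(\theta - a(j-1)) = P_\theta([j, \infty)),
\end{align*}
where the last equality holds because $P_{\theta + a}$ is the translate of $P_\theta$ by $1$.
\end{example}

We call $\mu$ \emph{elementary} if, up to a constant factor and an invertible affine map, it is a product of measures from these examples. Adding their penalties and taking their noises independent gives an exact sampler $(r^\circ, \epsilon^\circ)$, which we call \emph{canonical}.

\section{Characterization of the Exact Samplers} \label{sec:main}

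We first deconvolve the noise and state the classification in Section~\ref{sec:results}. We then show in Section~\ref{sec:shape} that $K$ must be the product of a polytope and a vector space. The last three subsections treat a polytope, a vector space, and their product.

\subsection{Reminder on Convexity and Laplace Transforms}

\paragraph{Convex functions.} We refer to \citet{rockafellar}. The conjugate of $f$ is $f^*(z) = \sup_x \ip{z}{x} - f(x)$. A finite convex function $h$ is differentiable almost everywhere, and:
\begin{align*}
x \in \partial h(z) \iff z \in \partial h^*(x) \iff h(z) + h^*(x) = \ip{z}{x}.
\end{align*}
So $h$ is affine on each closed convex set $\partial h^*(x)$. On the interior of its domain, $h^*$ is continuous and $\partial h^*$ maps compact sets to compact sets.

\paragraph{Convex sets.} A boundary point of a convex set is \emph{regular} if it has a unique supporting hyperplane. A closed convex set with nonempty interior is the intersection of its supporting half-spaces at regular points \citep[Theorem 18.8]{rockafellar}. A $d$-dimensional polytope is \emph{simple} if each vertex lies on exactly $d$ facets. Every simple polytope with vertices in $\{0,1\}^d$ is a Cartesian product of simplices \citep{kaibel}.

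\paragraph{Laplace transforms.} For a positive measure $\kappa$, let $\hat\kappa(s) = \int e^{\ip{s}{z}} \kappa(\mathrm{d}z)$. This function is log-convex. If it is finite on a nonempty open set, it is continuous there and determines $\kappa$. If it is finite everywhere, it extends to an entire function. If $\kappa$ is finite, nonzero and compactly supported, then for all $a, s \in \R^d$:
\begin{align}
\lim_{t \to +\infty} t^{-1} \ln \hat\kappa(a + ts) = \max_{z \in \operatorname{supp} \kappa} \ip{s}{z}. \label{eq:support}
\end{align}
The two transforms that matter here are:
\begin{align*}
M(s) = \E e^{-\ip{s}{\epsilon}}, \qquad I(w) = \int_{\R^d} \frac{e^{\ip{w}{\theta}}}{Z(\theta)} \dd\theta .
\end{align*}
The second one normalizes a conjugate prior. For nondegenerate $\mu$, it is finite if and only if $w \in U$ \citep[Theorem 1]{diaconis}.

\subsection{Main Results} \label{sec:results}

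\paragraph{Notation and reduction.} The penalty matters only through its conjugate.

\begin{lemma} \label{lem:potential}
If $(r, \epsilon)$ is exact, then $h = r^*$ is finite everywhere and, for every $\theta$:
\begin{align}
h \text{ is a.s.\ differentiable at } \theta + \epsilon, \quad \text{and} \quad \nabla h(\theta + \epsilon) \sim P_\theta. \label{eq:exact}
\end{align}
\end{lemma}

\begin{proof}
Almost surely, $h(\theta + \epsilon)$ is finite and $X_\theta \in \partial h(\theta + \epsilon)$. Using all rational $\theta$, we see that $h$ is finite on a dense set, hence everywhere. Let $\Delta_-$ and $\Delta_+$ be the left and right derivatives at $0$ of $t \mapsto h(\theta + \epsilon + tu)$. By convexity, for $t > 0$:
\begin{align*}
\E \ip{u}{X_{\theta - tu}} \leq \E \Delta_- \leq \E \Delta_+ \leq \E \ip{u}{X_{\theta + tu}}.
\end{align*}
The mean of $P_\theta$ is continuous in $\theta$, so $\Delta_- = \Delta_+$ a.s. A convex function is differentiable wherever all its partial derivatives exist.
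\end{proof}

From now on, we say that $(h, \epsilon)$ is \emph{exact} if $h$ is finite and convex and \eqref{eq:exact} holds for all $\theta$. We write $T = \nabla h$ and, for a Borel set $B$:
\begin{align*}
\chi_B(s) = \int_{T^{-1}(B)} e^{\ip{s}{z}} \dd z .
\end{align*}

\begin{theorem} \label{thm:deconv}
Let $(h, \epsilon)$ be exact. For every Borel set $B$ and every $s \in \R^d$, with the convention $0 \cdot \infty = 0$:
\begin{align}
M(s) \, \chi_B(s) = \int_B I(x + s) \, \mu(\mathrm{d}x). \label{eq:deconv}
\end{align}
If $\mu$ is nondegenerate, then $M$ is finite on $U - S$ and on the interior of $K - K$, and the law of $\epsilon$ is determined by $h$ and $\mu$.
\end{theorem}

\begin{proof}
Exactness gives the convolution equation $\E \mathbf{1}_{T^{-1}(B)}(\theta + \epsilon) = P_\theta(B)$. We multiply it by $e^{\ip{s}{\theta}}$ and integrate over $\theta$. Tonelli's theorem gives \eqref{eq:deconv}.

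Let $x \in S$ and $s \in U - x$. If $B$ is a small ball centered at $x$, the right-hand side is positive and finite. Dividing it by $\chi_B(s)$ determines $M(s)$, which is finite. This holds on an open set of $s$, so it determines the law of $\epsilon$. Finally, $\{M < \infty\}$ is convex, so it contains $U - \operatorname{conv} S \supseteq U - U = \operatorname{int}(K - K)$.
\end{proof}

\paragraph{Remarks about Theorem~\ref{thm:deconv}.}
Taking $s = 0$ shows that $T^{-1}(B)$ is Lebesgue-null if and only if $\mu(B) = 0$. Thus $S$ is the essential range of $T$. Since $h^*$ is finite on the range of $T$, it is finite on $U$.

If $S$ lies in an affine subspace $a + L$, then $h(z) - \ip{a}{z}$ depends only on the orthogonal projection of $z$ onto $L$. Projecting $\epsilon$ onto $L$ therefore reduces any measure to the nondegenerate case.

Three operations preserve exactness: an invertible affine change of $x$, with the dual linear change of $\theta$ and $\epsilon$; replacing $(h, \epsilon)$ by $(h(\cdot + c), \epsilon - c)$; and replacing $(\mu, \epsilon)$ by $(e^{\ip{c}{\cdot}} \mu, \epsilon + c)$.

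\paragraph{Consequences for the model.}
We call $(\mu, h)$ \emph{standard} if $\mu$ is elementary and $h = (r^\circ + \ell)^*$ for some affine function $\ell$. A shift of $\epsilon^\circ$ is then exact with $h$. By Theorem~\ref{thm:deconv}, no other noise law is.

\begin{theorem} \label{thm:main}
A nondegenerate measure $\mu$ satisfying Assumption~\ref{assum} has an exact sampler if and only if it is elementary. In that case, for every exact sampler $(r, \epsilon)$, the pair $(\mu, r^*)$ is standard and $\epsilon$ is distributed as a shift of $\epsilon^\circ$.
\end{theorem}

\begin{proof}
Sufficiency was shown in Section~\ref{sec:setup}. Conversely, let $(r, \epsilon)$ be exact and $h = r^*$. By Proposition~\ref{prop:shape} below, $K = K_0 \times \R^m$ for a polytope $K_0$. Propositions~\ref{prop:finite}, \ref{prop:full} and \ref{prop:mixed} show that $(\mu, h)$ is standard when $m = 0$, $m = d$ and $0 < m < d$, respectively.
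\end{proof}

In the rest of Section~\ref{sec:main}, $\mu$ is nondegenerate and $(h, \epsilon)$ is exact.

\subsection{Shape of the Support} \label{sec:shape}

The candidates for $M$ given by different sets $B$ must, to begin with, agree on where $M$ is finite.

\begin{proposition} \label{prop:shape}
In suitable linear coordinates, $K = K_0 \times \R^m$, where $K_0 \subset \R^{d-m}$ is a polytope, and $S$ projects onto the set $V$ of its vertices. For each facet of $K_0$, some affine function equals $0$ on that facet and $1$ at all the other vertices. Moreover, if $M$ is finite everywhere, then $K = \R^d$.
\end{proposition}

\begin{proof}
Let $b$ be a regular boundary point of $K$, with outer normal $n$. Let $x \in S$ satisfy $\ip{n}{x} < \ip{n}{b}$; such points exist by nondegeneracy. Set $s = b - x$. The midpoint $x + s/2$ lies in $U$, since a supporting hyperplane through it would contain both $b$ and $x$.

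Choose $\delta > 0$ such that the closed ball of radius $2\delta$ around this midpoint lies in $U$, and let $B$ be the ball of radius $\delta$ around $x$. For $z \neq 0$ with $T(z) \in B$, put $y = T(z) + s/2 + \delta z/|z|$. Then:
\begin{align*}
\ip{z}{y} - h^*(y) \leq h(z) \leq h(0) + \ip{z}{T(z)}.
\end{align*}
As $h^*(y)$ is bounded, $\ip{z}{s}/2 + \delta |z|$ is bounded above on $T^{-1}(B)$. Hence $\chi_B(\lambda s) < \infty$ for all $\lambda > 0$. For $\lambda > 1$ we have $x + \lambda s \notin K$, so the right-hand side of \eqref{eq:deconv} is infinite at $\lambda s$. Therefore $M(\lambda s) = \infty$. This proves the last claim.

By Theorem~\ref{thm:deconv}, $s$ is on the boundary of $K - K$. So some nonzero linear form is maximized over $K$ at $b$ and minimized at $x$. By regularity, it is a positive multiple of $\ip{n}{\cdot}$. Thus $\ip{n}{\cdot}$ takes exactly two values on $S$.

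It follows that $K$ is an intersection of half-spaces $\{\ell \geq 0\}$, where each $\ell$ is affine and $\ell(S) = \{0, 1\}$. There are finitely many such functions, since each is determined by its values at $d + 1$ affinely independent points of $S$. Choose coordinates in which the common kernel of their linear parts is $\{0\} \times \R^m$. Then $K = K_0 \times \R^m$, and the functions $\ell$ embed $K_0$ affinely in a unit cube. They send the projection of $S$ to corners of the cube. This projection is thus a finite set of extreme points whose convex hull is $K_0$. The claim on facets follows by taking $b$ in the relative interior of a facet.
\end{proof}

Write $z = (z', z'') \in \R^{d-m} \times \R^m$, and similarly for $\epsilon$. Write $\mu = \sum_{v \in V} \delta_v \otimes \mu_v$, and define:
\begin{align*}
h_v(z'') = \sup_{y \in \operatorname{supp} \mu_v} \ip{z''}{y} - h^*(v, y).
\end{align*}
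Since $S$ is the essential range of $T$, each $h_v$ is finite, and the identity
\begin{align}
h(z) = \max_{v \in V} \; \ip{z'}{v} + h_v(z'') \label{eq:layers}
\end{align}
holds almost everywhere, hence everywhere.

\begin{lemma} \label{lem:faces}
\begin{enumerate}[label=(\alph*)]
\item Let $F$ be a face of $K_0$, and let $h_F$ be the maximum in \eqref{eq:layers} restricted to $v \in F$. Then $(h_F, \epsilon)$ is exact for the restriction of $\mu$ to $F \times \R^m$. In particular, $(h_v, \epsilon'')$ is exact for $\mu_v$.
\item Let $[v_0, v_1]$ be an edge. Write $h_j = h_{v_j}$, and let $Z_j$ be the partition function of $\mu_{v_j}$. For $\theta \in \R^m$, set:
\begin{align*}
\phi = h_0 - h_1, \quad \Lambda = \ln \frac{Z_0}{Z_1}, \quad \xi = \ip{\epsilon'}{v_1 - v_0}, \quad \tau_\theta = \phi(\theta + \epsilon'') - \xi .
\end{align*}
Then $\tau_\theta - \Lambda(\theta)$ is a standard logistic variable. For each $j \in \{0,1\}$, it is independent of $Y_j = \nabla h_j(\theta + \epsilon'')$.
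\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $n = (n', 0)$, where $\ip{n'}{\cdot}$ is maximized over $K_0$ exactly on $F$. Near any given point, $h(\cdot + tn) - h_F$ is constant for all large integers $t$. So, almost surely, $T(\theta + tn + \epsilon) = \nabla h_F(\theta + \epsilon)$ for large $t$. Meanwhile, $P_{\theta + tn}$ converges to $P_\theta$ conditioned on $F \times \R^m$.

(b) Apply (a) to the edge, at a parameter $(\theta', \theta)$ with $\ip{\theta'}{v_1 - v_0} = t$. The vertex $v_1$ is selected when $\tau_\theta < t$, and $v_0$ when $\tau_\theta > t$. Hence:
\begin{align*}
\PP(\tau_\theta < t, Y_1 \in B) = \frac{\PP(Y_1 \in B)}{1 + e^{\Lambda(\theta) - t}}, \qquad
\PP(\tau_\theta > t, Y_0 \in B) = \frac{\PP(Y_0 \in B)}{1 + e^{t - \Lambda(\theta)}}.
\end{align*}
Since $t$ and $B$ are arbitrary, the claim follows.
\end{proof}

\subsection{The Case of a Polytope}

\begin{proposition} \label{prop:finite}
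If $m = 0$, then $K$ is affinely a product of simplices, $S = V$, and the functions $v \mapsto \ln \mu(\{v\})$ and $v \mapsto h^*(v)$ are affine on $V$. In particular, $(\mu, h)$ is standard, with categorical factors only.
\end{proposition}

\begin{proof}
Here $\mu_v = \mu(\{v\})$ and $h(z) = \max_{v \in V} \ip{z}{v} - r(v)$, with $r = h^*$.

\emph{Step 1: $K$ is simple.} Let $[y, x]$ be an edge. Suppose that two distinct facets $F_1, F_2$ contain $y$ but not $x$, and let $\ell_1, \ell_2$ be their affine functions from Proposition~\ref{prop:shape}. Let $\ell_0$ be affine, zero at $x$ and $y$, and positive at the other vertices. For $a > 0$ and $i \in \{1,2\}$, let $\theta^i$ be the gradient of $-a \ell_i - \sqrt{a}\, \ell_0$, and let $\mathcal{E}_i$ be the event $T(\theta^i + \epsilon) = x$. As $a \to \infty$:
\begin{align*}
\PP(\mathcal{E}_i) = P_{\theta^i}(\{x\}) \sim (\mu_x/\mu_y) \, e^{-a}.
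\end{align*}
On $\mathcal{E}_i$, every vertex $v$ satisfies:
\begin{align}
\ip{\epsilon}{x - v} \geq \ip{\theta^i}{v - x} + r(x) - r(v). \label{eq:wins}
\end{align}
Taking $v = y$, both events lie in $\{\ip{\epsilon}{x - y} \geq a + r(x) - r(y)\}$. By Lemma~\ref{lem:faces}(b), this event has probability $\mu_x e^{-a}/(\mu_y + \mu_x e^{-a})$. The three probabilities are equivalent, so:
\begin{align}
\PP(\mathcal{E}_1 \cap \mathcal{E}_2) \sim (\mu_x/\mu_y) \, e^{-a}. \label{eq:both}
\end{align}
Let $w$ be the average of the vertices in $F_1 \cup F_2$. No facet contains both $F_1$ and $F_2$, so $w \in U$. Averaging \eqref{eq:wins} gives $\ip{\epsilon}{x - w} \geq a - O(\sqrt{a})$ on $\mathcal{E}_1 \cap \mathcal{E}_2$. For some $\lambda > 1$ we have $\lambda(w - x) \in U - x$, so $M(\lambda(w - x)) < \infty$. Markov's inequality gives $\PP(\mathcal{E}_1 \cap \mathcal{E}_2) \leq e^{-\lambda a + O(\sqrt{a})}$, which contradicts \eqref{eq:both}.

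So each edge at $y$ lies in all the facets through $y$ except at most one. Choose $d$ linearly independent edges at $y$. No facet contains them all, so at most $d$ facets pass through $y$. Thus $K$ is simple. In the coordinates given by the $d$ facet functions at one vertex, all vertices lie in $\{0,1\}^d$. By the theorem of \citet{kaibel}, $K$ is a product of simplices.

\emph{Step 2: the factors do not interact.} It suffices to show that $r$ and $\ln \mu$ are affine on each square face. Indeed, a function with zero mixed differences is a sum of functions of the factors, hence affine. By Lemma~\ref{lem:faces}(a), we may assume $V = \{0,1\}^2$. Reflect a coordinate, if necessary, to make the mixed difference of $r$ nonnegative. By the operations of Section~\ref{sec:results} and a rescaling of $\mu$, we may assume that $r = 0$ and $\mu = 1$ except at $(1,1)$, where $r = c \geq 0$ and $\mu = w > 0$.

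Then $T(z) = (0,0)$ if and only if $z_1, z_2 < 0$, and $T(z) = (1,1)$ if and only if $z_1, z_2 > c$. For $u_1, u_2 > 0$ and $\mathcal{A}_i = \{\epsilon_i > -\ln u_i\}$, exactness gives:
\begin{align*}
\PP(\mathcal{A}_1^c \cap \mathcal{A}_2^c) &= \frac{1}{1 + u_1 + u_2 + w u_1 u_2}, \\
\PP(\mathcal{A}_1 \cap \mathcal{A}_2) &= \frac{w e^{2c} u_1 u_2}{1 + e^c (u_1 + u_2) + w e^{2c} u_1 u_2}.
\end{align*}
Let $u_2 \to 0$ in the first formula and $u_2 \to \infty$ in the second. We obtain $\PP(\mathcal{A}_1) = u_1/(1 + u_1)$ and $w e^c = 1$. Now let $u_1 = u_2 = u \to 0$. By inclusion--exclusion, the first formula gives $\PP(\mathcal{A}_1 \cap \mathcal{A}_2) = (2 - w) u^2 + O(u^3)$. The second gives $u^2/w + O(u^3)$. So $w = 1$ and $c = 0$.
\end{proof}

\subsection{The Case of a Vector Space}

\begin{proposition} \label{prop:full}
If $K = \R^d$, then $T(z) = Qz + O(1)$ for a symmetric positive definite matrix $Q$. Choose coordinates in which $Q = \mathrm{Id}$, and fix $a \in S$. There are orthogonal nonzero vectors $e_1, \dots, e_k$, with $0 \leq k \leq d$ and span $E$, such that the group $\Gamma = E^\perp \oplus \Z e_1 \oplus \dots \oplus \Z e_k$ satisfies:
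\begin{enumerate}[label=(\roman*)]
\item $S = a + \Gamma$ and $\mu \propto e^{-|x|^2/2 + \ip{b}{x}} \omega$ for some $b$, where $\omega$ is the $\Gamma$-invariant measure on $S$;
\item $D = \partial h^*(a)$ is a box with edges $e_1, \dots, e_k$, and $T(z) - a$ is the point of $\Gamma$ nearest to $z - \operatorname{center}(D)$;
\item $I(a + s) = I(a) \, \hat\nu(s) \, M(s)$, where $\nu$ is the uniform law on $D$.
\end{enumerate}
In particular, $(\mu, h)$ is standard, with $k$ discrete Gaussian factors and $d - k$ Gaussian factors.
\end{proposition}

\begin{proof}
The functions $I$, $M$ and $h^*$ are finite everywhere, and $\operatorname{conv} S = \R^d$. We translate $\mu$ so that $a = 0$.

\emph{Step 1: comparing the candidates at infinity.} Let $B$ be a closed ball shrinking to its center $x \in S$. Consider Lebesgue measure on $T^{-1}(B)$, divided by $\mu(B)$. It is carried by the compact set $\partial h^*(B)$, which decreases to $\partial h^*(x)$. By \eqref{eq:deconv}, its Laplace transform converges. So it converges weakly to a measure $\kappa_x$ carried by $\partial h^*(x)$, with:
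\begin{align}
M(s) = \frac{I(x + s)}{\hat\kappa_x(s)} \qquad \text{for all } x \in S, \; s \in \R^d. \label{eq:candidates}
\end{align}
Let $D_x \subseteq \partial h^*(x)$ be the convex hull of the support of $\kappa_x$, and let $\sigma_x(s) = \max_{z \in D_x} \ip{s}{z}$.

Fix $s$, and define convex functions on $\R^d$ by $G_t(y) = t^{-1} \ln [I(y + ts)/M(ts)]$. By \eqref{eq:support}, $G_t(x) \to \sigma_x(s)$ for $x \in S$ as $t \to \infty$. Every compact set lies in the convex hull of finitely many points of $S$. So the $G_t$ are locally uniformly bounded above, and also below since $G_t(0)$ converges. A subsequence therefore converges to a finite convex function $G$. For $x \in S$ and $y \in \R^d$:
\begin{align*}
G(x + y) - G(y) = \lim_{t \to \infty} t^{-1} \ln \frac{\hat\kappa_x(y + ts)}{\hat\kappa_0(y + ts)} = \sigma_x(s) - \sigma_0(s).
\end{align*}
This does not depend on $y$. As $S$ contains a basis, $G$ is a linear function plus a convex function that is periodic under a full lattice. The latter is bounded, hence constant. So $\sigma_x(s) = \sigma_0(s) + \ip{q(s)}{x}$ on $S$, for some vector $q(s)$.

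Each $\sigma_x$ is subadditive. Hence $x \mapsto \ip{q(s) + q(s') - q(s + s')}{x}$ is bounded below on $S$, thus on $\R^d$, and must vanish. So $q$ is additive. It is continuous because $S$ spans $\R^d$, so it is linear. With $D = D_0$, we conclude that $D_x = D + Ax$ for some matrix $A$.

\emph{Step 2: a tiling by translates.} For bounded $B$, Lebesgue measure on $T^{-1}(B)$ equals $\int_B \kappa_x \, \mu(\mathrm{d}x)$, since their Laplace transforms agree. So almost every $z$ lies in some $D_x$, and then $x = T(z)$. That is, $z - AT(z) \in D$ almost everywhere. Thus $A$ is invertible and $T(z) = Qz + O(1)$ with $Q = A^{-1}$. The gradients of $z \mapsto t^{-2} h(tz)$ converge uniformly to $z \mapsto Qz$. This map is therefore the gradient of a convex function, so $Q$ is symmetric positive definite.

Take coordinates with $Q = \mathrm{Id}$, and shift the noise so that $0 \in D$. Let $E$ be the span of $D$, and $k = \dim E$. Since $z - T(z) \in E$, we have $h(z) = |z_\perp|^2/2 + h_E(z_E)$ for a convex function $h_E$ on $E$. Hence $S = E^\perp \oplus S_E$, where $S_E$ is the essential range of $\nabla h_E$.

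For $x \in S_E$, the sets $\partial h_E^*(x)$ have disjoint interiors in $E$. They contain the sets $D + x$, which cover almost all of $E$. So $S_E$ is uniformly discrete and $\partial h_E^*(x) = D + x$. On the tile $D + x$, the convex function $h_E$ is affine with slope $x$. Consequently, two tiles that meet do so in a common face. It also follows that $D$ is a polytope, and that each facet of $D$ equals $D \cap (D + x)$ for some $x \in S_E$ that is an outer normal to it.

Let $\nu$ be the uniform law on $D$, and let $\omega$ be the product of Lebesgue measure on $E^\perp$ and counting measure on $S_E$. By construction, $\kappa_x$ is proportional to the translate of $\nu$ by $x$. Its mass is $I(x)$, by \eqref{eq:candidates}. This gives (iii) and:
\begin{align}
I(x + s) = I(x) \, e^{\ip{s}{x}} \, \hat\nu(s) \, M(s) \quad (x \in S), \qquad \mu \propto \omega / I, \label{eq:quasi}
\end{align}
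where the second formula is \eqref{eq:deconv} at $s = 0$. Extend $\ip{\cdot}{\cdot}$ bilinearly to $\mathbb{C}^d$, and let $\Pi(s) = e^{-\ip{s}{s}/2} I(s)/I(0)$. This function is entire, and positive on $\R^d$. By \eqref{eq:quasi}:
\begin{align}
\Pi(s) = e^{-\ip{s}{s}/2} \, \hat\nu(s) M(s), \qquad \Pi(x + s) = \Pi(x) \Pi(s) \quad (x \in S). \label{eq:Pi}
\end{align}
So the complex zero set of $\Pi$ contains that of $\hat\nu$, and is invariant under translation by $\pm x$ for all $x \in S$.

\emph{Step 3: the tile is a box.} Suppose $k \geq 2$, and let $[p, p + e]$ be an edge of $D$. Let $v$ be the sum of the normals $x \in S_E$ of the facets containing this edge. Then $\ip{v}{\cdot}$ is maximized over $D$ exactly on the edge. The probability measures $\nu_n \propto e^{n \ip{v}{\cdot}} \nu$ are uniform along each chord of $D$ parallel to $e$. As $D$ is a polytope, the endpoints of these chords vary continuously. So $\nu_n$ converges weakly to the uniform law on the edge.

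Fix a real vector $u \in E \cap e^\perp$, and write $s(\zeta) = u + \zeta e/|e|^2$. Locally uniformly in $\zeta \in \mathbb{C}$:
\begin{align*}
\frac{\hat\nu(s(\zeta) + nv)}{\hat\nu(nv)} = \hat\nu_n(s(\zeta)) \longrightarrow e^{\ip{s(\zeta)}{p}} \, \frac{e^\zeta - 1}{\zeta}.
\end{align*}
By Hurwitz's theorem, the left-hand side has zeros $\zeta_n \to 2\pi i$. By \eqref{eq:Pi}, all the $\zeta_n$ are zeros of the single nonzero entire function $\zeta \mapsto \Pi(s(\zeta))$. Its zeros are isolated, so $\zeta_n = 2\pi i$ for large $n$.

Consider the analytic function $f(u) = \hat\nu(u + 2\pi i e/|e|^2)$ on $E \cap e^\perp$. We have shown that the translates of its zero set by the vectors $-nv$ cover this space. So this zero set has positive measure, and $f = 0$. Up to a constant, $f$ is the Laplace transform of the function that assigns to each chord the integral of $e^{2\pi i t/|e|}$ along it, with $t = \ip{z}{e}/|e|$. Hence the length of every chord is an integer multiple of $|e|$. By continuity, every chord has length $|e|$.

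The lower end of a chord is a convex function of its position, and the upper end is concave. Their difference is constant, so both are affine. Thus exactly two facets of $D$ are not parallel to $e$, and they differ by the translation $e$. Apply this to $k$ linearly independent edges $e_1, \dots, e_k$. No facet is parallel to all of them, so $D$ is an intersection of at most $k$ slabs. Being bounded, it is a parallelepiped with edges $e_1, \dots, e_k$. For $k \leq 1$, this conclusion is immediate.

Tiles meet in common faces, so the tiles sharing a facet with $D + x$ are the $D + x \pm e_i$. By Step~2, $e_i$ is normal to the shared facet, so the $e_i$ are orthogonal. The lattice they generate is contained in $S_E$, and its translates of $D$ already tile $E$. So it equals $S_E$. This proves (ii) and $S = \Gamma$.

Finally, $\ln \Pi$ is continuous and additive on $\Gamma$ by \eqref{eq:Pi}, so it is linear on $\Gamma$. Then $\mu \propto \omega/I$ gives (i).
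\end{proof}

\subsection{Product of a Polytope and a Vector Space}

\begin{proposition} \label{prop:mixed}
If $0 < m < d$, then $(\mu, h)$ is standard.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:deconv}, $M$ is finite on an open set containing $\{0\} \times \R^m$. Let $\Sigma$ be the covariance matrix of $\epsilon''$, and let $L_v$ be the direction of the affine hull of the support of $\mu_v$. By Lemma~\ref{lem:faces}(a) and the last claim of Proposition~\ref{prop:shape}, Proposition~\ref{prop:full} applies to $\mu_v$ within this affine hull. So $\nabla h_v(z) = Q_v z + O(1)$, with $Q_v$ positive semidefinite of range $L_v$. The projection of $\epsilon''$ onto $L_v$ is a shifted canonical noise, so $L_v \cap \ker \Sigma = \{0\}$. Both facts are trivial if $L_v = \{0\}$.

In Steps 1 and 2, we fix an edge $[v_0, v_1]$ and use the notation of Lemma~\ref{lem:faces}(b), with the index $j$ standing for $v_j$.

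\emph{Step 1: the matrices $Q_v$ coincide.} Uniformly in $\theta \in \R^m$:
\begin{align*}
\tau_\theta = \phi(\theta) + \ip{(Q_0 - Q_1)\theta}{\epsilon''} + O(|\epsilon| + |\epsilon|^2).
\end{align*}
The variance of $\tau_\theta$ does not depend on $\theta$, so $\Sigma(Q_0 - Q_1) = 0$. If $Q_1 \theta = 0$, then $Q_0 \theta \in L_0 \cap \ker \Sigma = \{0\}$. By symmetry, the two kernels are equal, so $L_0 = L_1$. Now the range of $Q_0 - Q_1$ lies in $L_0 \cap \ker \Sigma$, so $Q_0 = Q_1$.

The graph of $K_0$ is connected, so all the $Q_v$ are equal. Their range is $\R^m$ because $K = K_0 \times \R^m$. We choose coordinates in which they equal $\mathrm{Id}$.

\emph{Step 2: the functions $h_v$ differ by affine functions.} Let $a_j, b_j, \Gamma_j, D_j, \nu_j$ be given by Proposition~\ref{prop:full}. Completing the square in (i) gives:
\begin{align}
\ln Z_j(\theta) = \tfrac12 |\theta + b_j|^2 + (\text{a continuous } \Gamma_j\text{-periodic function}). \label{eq:Zj}
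\end{align}
So $\ln I_j(t) - |t|^2/2$ is linear up to a bounded term. The two instances of (iii) involve the same function $M(0, t)$. Hence $\ln \hat\nu_0 - \ln \hat\nu_1$ is also linear up to a bounded term. By \eqref{eq:support}, $D_1 = D_0 - c$ for some $c$. Then (ii) gives $\Gamma_0 = \Gamma_1 =: \Gamma$, and shows that $h_1 - h_0(\cdot + c)$ is affine. It remains to prove that $c \in \Gamma$, since $h_0(\cdot + c) - h_0$ is then affine by (ii).

By Lemma~\ref{lem:faces}(b), $\E[\tau_\theta \mathbf{1}_B(Y_j)] = \Lambda(\theta) \PP(Y_j \in B)$ for every ball $B$. We multiply by $e^{\ip{t}{\theta}}$ and integrate over $\theta$, as in Theorem~\ref{thm:deconv}. The integrals converge absolutely, by \eqref{eq:Zj}, the boundedness of $(\nabla h_j)^{-1}(B)$, and the finiteness of $M$ near $(0,t)$. Dividing by \eqref{eq:deconv} for $\mu_j$ and shrinking $B$ to $a_j$, we obtain:
\begin{align}
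\frac{\int \phi(z) e^{\ip{t}{z}} \nu_j(\mathrm{d}z)}{\hat\nu_j(t)} - \frac{\E[\xi e^{-\ip{t}{\epsilon''}}]}{M(0, t)} = \int \Lambda \dd \pi_{j,t}, \label{eq:moment}
\end{align}
where $\pi_{j,t}$ is the law with density proportional to $e^{\ip{a_j + t}{\theta}}/Z_j(\theta)$.

We subtract the equation for $j = 1$ from the one for $j = 0$, which eliminates the noise. The left-hand side becomes:
\begin{align*}
\Psi(t) = \frac{\int \psi(z) e^{\ip{t}{z}} \nu_0(\mathrm{d}z)}{\hat\nu_0(t)}, \qquad \text{where } \psi(z) = \phi(z) - \phi(z - c).
\end{align*}
By \eqref{eq:Zj}, $\Lambda$ is affine plus $\Gamma$-periodic, and $\pi_{j, t + \gamma}$ is the translate of $\pi_{j,t}$ by $\gamma$ for $\gamma \in \Gamma$. So $\Psi$ is $\Gamma$-periodic. For $\gamma = e_1 + \dots + e_k$, the sequence $\Psi(t + n\gamma)$ tends to the value of $\psi$ at the corner of $D_0$ that maximizes $\ip{\gamma}{\cdot}$. Thus $\Psi$ is constant. By injectivity of the Laplace transform, $\psi$ is constant on $D_0$.

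Up to a constant, $\psi(z) = 2h_0(z) - h_0(z + c) - h_0(z - c)$, and $h_0$ is affine on $D_0$. Two convex functions with an affine sum are both affine, so $h_0$ is affine on $D_0 + c$. By (ii), in the direction $e_i$ the function $h_0$ has a kink at the ends of $D_0$ and at all their translates by $\Z e_i$. So the component of $c$ along $e_i$ lies in $\Z e_i$ for every $i$, that is, $c \in \Gamma$.

\emph{Step 3: splitting the two parts.} By connectedness, there is a function $\bar h$, equal to one of the $h_v$, such that $h_v(z'') = \bar h(z'') + \ip{y_v}{z''} - r_v$ for all $v$. Let $\bar\mu$ be the measure corresponding to $\bar h$. By exactness, $\mu_v$ is a multiple $w_v$ of the translate of $\bar\mu$ by $y_v$. Set:
\begin{align*}
\tilde\mu = \sum_{v \in V} w_v \delta_{(v, y_v)}, \qquad \tilde h(z) = \max_{v \in V} \; \ip{z}{(v, y_v)} - r_v .
\end{align*}
Then $\mu = \tilde\mu * (\delta_0 \otimes \bar\mu)$ and $h(z) = \tilde h(z) + \bar h(z'')$. The first component of $T(\theta + \epsilon)$ equals $v$ with probability proportional to $w_v e^{\ip{\theta}{(v, y_v)}}$. So $(\tilde h, \epsilon)$ is exact for $\tilde\mu$.

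Let $W$ be the direction of the affine hull of the support of $\tilde\mu$. By Proposition~\ref{prop:finite}, $(\tilde\mu, \tilde h)$ is standard there, with categorical factors only. By Example~\ref{ex:cat}, $M$ is finite only on a bounded subset of $W$. But $M$ is finite on all of $\{0\} \times \R^m$. So these two subspaces meet only at $0$, and the convolution defining $\mu$ is a product of two elementary measures. The function $h$ splits accordingly.
\end{proof}

\section{Examples} \label{sec:examples}

We now apply Theorem~\ref{thm:main} to models where perturb-and-MAP is used. In dimension one, it leaves only the Bernoulli, Gaussian and discrete Gaussian families. The Poisson family, for instance, has no exact sampler. Degenerate measures are considered within their affine hull.

\subsection{Posteriors in Linear Models}

Let $x$ have a prior $\alpha$, and let $y \sim \mathcal{N}(Hx, \mathrm{Id})$ with $H$ injective. A randomized MAP estimator minimizes $\frac12 |y + \eta - Hx|^2 + R(x) - \ip{\zeta}{x}$. Here $R$ is any penalty, and $(\eta, \zeta)$ has any joint law that does not depend on $y$.

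\begin{corollary} \label{cor:posterior}
Assume that $\alpha$ has a nonzero absolutely continuous part. Some randomized MAP estimator follows the posterior for every $y$ if and only if $\alpha$ is Gaussian.
\end{corollary}

\begin{proof}
Take $\mu = e^{-|Hx|^2/2} \alpha$, $\theta = H^T y$, $\epsilon = H^T \eta + \zeta$ and $r(x) = |Hx|^2/2 + R(x)$. An elementary measure that is not singular has only Gaussian factors. Moreover, $\mu$ is Gaussian if and only if $\alpha$ is.
\end{proof}

So no choice of penalty and linear noise gives exact samples under a Laplace, Student or spike-and-slab prior.

\subsection{Lattices}

\begin{corollary}
The discrete Gaussian $\sum_{x \in \mathcal{L}} e^{-|x|^2/2\sigma^2} \delta_x$ on a lattice $\mathcal{L}$ has an exact sampler if and only if $\mathcal{L}$ has an orthogonal basis.
\end{corollary}

\begin{proof}
An orthogonal basis makes this measure a product. Conversely, by Proposition~\ref{prop:full}(i), the lattice has a basis that is orthogonal for the quadratic form in the exponent.
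\end{proof}

On any other lattice, the closest vector to a noisy center cannot follow the discrete Gaussian for all centers.

\subsection{Subsets, Trees and Matchings}

\begin{corollary}
The counting measure has no exact sampler on: the indicator vectors of the $k$-subsets of $n$ items, for $2 \leq k \leq n - 2$; the indicator vectors of the spanning trees of the complete graph on $n \geq 4$ vertices; the permutation matrices of size $n \geq 3$.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:finite}, it suffices to see that these polytopes are not simple. Subsets or trees that differ by one exchange are adjacent vertices. A $k$-subset thus has at least $k(n - k) > n - 1$ neighbors. A star has at least $(n-1)(n-2) > \binom{n}{2} - 1$ neighbors. In both cases, this exceeds the dimension. The permutation matrices of size $3$ form a face of dimension $4$ with $6$ pairwise adjacent vertices.
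\end{proof}

\subsection{Shortest Paths and Hedge}

Consider a directed acyclic graph in which every edge lies on a path from the source to the sink. Given cumulative edge losses $L_e \geq 0$ and a fixed rate $\eta > 0$, Hedge picks a path $p$ with probability proportional to $\exp(-\eta \sum_{e \in p} L_e)$. The vertices that lie on all paths cut the graph into consecutive \emph{blocks}. We call an inner vertex of a block a \emph{crossing} if at least two paths lead to it from the entry of the block, and at least two lead from it to the exit.

\begin{corollary} \label{cor:paths}
The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item there is a noise $(\epsilon_e)_e$, with any joint law, such that for all losses the shortest path for the lengths $L_e + \epsilon_e$ follows the Hedge distribution;
\item no block has a crossing.
\end{enumerate}
\end{corollary}

\begin{proof}
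Let $\mu$ be the counting measure on the indicator vectors of paths. Adding to the losses the increments of a function of the vertices shifts all path lengths equally. By acyclicity, this can make any real losses nonnegative. So (i) holds exactly when $\mu$ has an exact sampler with $r = 0$ on $S$. By Proposition~\ref{prop:finite} and Example~\ref{ex:cat}, this means that the path polytope is a product of simplices. This polytope is the product of those of the blocks, each of which appears as a face. We may therefore consider one block with at least two paths.

Assume (ii). On a path $p$, let $u$ be the last vertex reached by only one path from the entry. The next vertex is reached by at least two, so only one path leads from it to the exit. The edge of $p$ leaving $u$ thus lies on no other path. So the paths are linearly independent and form a simplex.

Assume (i). An affine function on a product of simplices is a sum of functions of the factors. If two summands are nonconstant, it takes at least three values at the vertices. Hence:
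\begin{quote}
$(*)$ A nonconstant $\{0,1\}$-valued affine function depends on exactly one factor. Two such functions $f \leq g$ depend on the same factor.
\end{quote}
For the second part, distinct factors would allow $f = 1$ and $g = 0$ at the same vertex. Now the indicators of edges and of inner vertices are such functions, and the indicator of an edge is at most that of its endpoints. So all the edges of a path depend on the same factor. If two paths depended on different factors, some vertex of the product would use all the edges of both, which no path does. So the polytope is a simplex. A crossing, with incoming paths $a, a'$ and outgoing paths $b, b'$, would give the affine dependence $(a + b) + (a' + b') = (a + b') + (a' + b)$ between four distinct paths. This proves (ii).
\end{proof}

A counterexample needs only three vertices and five edges: two edges from the source to a middle vertex, two from there to the sink, and one from the source to the sink.

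\subsection{Markov Random Fields}

\begin{corollary} \label{cor:mrf}
\begin{enumerate}[label=(\alph*)]
\item Consider a strictly positive field of finitely many variables with finite alphabets. Fix its interactions, and let $\theta$ be its unary potentials. It has an exact sampler if and only if its variables are independent.
\item Consider the Ising model on a finite graph, and let $\theta$ contain all fields and couplings. It has an exact sampler if and only if no vertex has two neighbors.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) With one-hot encodings, $S$ is the vertex set of a product of simplices. Proposition~\ref{prop:finite} requires $\ln \mu$ to be affine on $S$, which is independence. The converse is Example~\ref{ex:cat}.

(b) The statistics are the $x_i \in \{0,1\}$ and the products $x_i x_j$ over edges. The polytope is the product of those of the connected components, so we may consider a connected graph with $n$ vertices. If the polytope is a product of simplices, then $x_i x_j \leq x_i$, $x_i x_j \leq x_j$ and $(*)$ show that it is a simplex. This requires $2^n \leq 1 + n + \binom{n}{2}$, so $n \leq 2$. For $n \leq 2$, it is indeed a simplex.
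\end{proof}

\section{Discussion} \label{sec:discussion}

\paragraph{Families with a restricted parameter space.}
Assumption~\ref{assum} excludes, for instance, the Gamma and Wishart families. For these, a simpler obstruction rules out every nondegenerate noise.

\begin{proposition} \label{prop:regular}
Suppose that $\Theta = \{Z < \infty\}$ is open, nonempty and different from $\R^d$. If $(r, \epsilon)$ is exact for all $\theta \in \Theta$, then $\epsilon$ lies almost surely in an affine hyperplane.
\end{proposition}

\begin{proof}
Let $\Omega$ be the interior of the domain of $h = r^*$. As in Lemma~\ref{lem:potential}, $\Theta + \epsilon \subseteq \Omega$ a.s. Let $\theta_0$ be a regular boundary point of $\Theta$ with outer normal $n$, and let $\theta_j \to \theta_0$ within $\Theta$. By Fatou's lemma, $Z(\theta_j) \to \infty$, so $P_{\theta_j}(B) \to 0$ for every bounded $B$. Since $\partial h$ is locally bounded on $\Omega$, we get $\theta_0 + \epsilon \in \partial \Omega$ a.s. A supporting hyperplane of $\Omega$ at this point also supports $\Theta + \epsilon$, so its normal is $n$. Hence $\ip{n}{\theta_0 + \epsilon} = \sup_{z \in \Omega} \ip{n}{z}$ a.s.
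\end{proof}

\paragraph{Scope of Theorem~\ref{thm:main}.}
The theorem concerns a single optimization, with a noise that is added to the parameters and does not depend on them. It does not restrict samplers that adapt the noise to $\theta$ or call the optimizer many times. It does apply when the vector of statistics is enlarged, provided that exactness is required for the enlarged family. For example, one Gumbel variable per configuration is exact because the enlarged support is a simplex.

\paragraph{Weaker requirements.}
Some applications need only the mean of $X_\theta$ to be correct, and this allows more families. On $\{0, 1, 2\}$, the zero penalty with logistic noise reproduces the mean of the binomial family, although it almost never outputs $1$. We have not classified the families with this weaker property. Nor have we quantified the smallest bias achievable for a family that is not elementary.

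\section{Conclusion}

The noise of an exact perturb-and-MAP sampler solves one convolution equation for each possible output, and these equations are rarely compatible. They are compatible exactly for products of categorical, Gaussian and discrete Gaussian families, and the sampler is then essentially unique. For every other family with natural parameter space $\R^d$, no choice of noise and penalty removes the bias.

\end{document}
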